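# How Much Must the Teacher Know? The Price of Safely Harnessing Spurious Features with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Eastwood et al. showed that a stable predictor can teach a classifier to use complementary spurious features optimally, with no test-domain labels. With two classes, any informative teacher suffices. With $K$ classes, the guarantee needs a confusion matrix of rank $K$. We determine how far this requirement can be relaxed. For fixed rank $r$, the best achievable error is $\Theta(K^{1/(r-1)})$ times the Bayes error. If the student must also be *safe*, meaning never worse than its teacher, the optimal factor is $\Theta(K)$ for $r=2$, $\Theta(\sqrt K\log^{3/4}K)$ for $r=3$, and $\Theta(K^{2/(r+1)})$ for $r\ge4$. We also find the whole trade-off between these two requirements. The lower bounds hold for every teacher and every algorithm, even with unlimited unlabeled data. An explicit teacher and a linear program attain them.

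## 1 Introduction

A feature whose relationship with the label changes across domains may still be very predictive in the test domain. Stable Feature Boosting (SFB) [1] relearns this relationship from the pseudo-labels of a stable predictor. It assumes that the stable feature $X_S$ and the unstable feature $X_U$ are *complementary*, that is, independent given the label $Y$. For binary labels, any dependence between $X_S$ and $Y$ then yields the Bayes classifier [1, Thms. 4.4 and 4.6].

The multiclass extension inverts a $K\times K$ confusion matrix [1, App. C]. This asks much more of the teacher. For example, a few stable binary attributes cannot give full rank over thousands of classes.

The difficulty already appears with three classes. Let $X_S$ be a bit with $\Pr[X_S=1\mid Y=y]=y/4$ for $y=1,2,3$, and let $X_U$ be a fair choice of color. In one test domain, red images belong to class 2 and green images split evenly between classes 1 and 3. In another, the colors are exchanged. Both domains have Bayes error $1/8$, and they have the same laws of $(X_S,Y)$ and $(X_S,X_U)$. Color is useless in their average, so every classifier has error at least $1/2$ in one of them.

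Exact optimality is therefore lost, and with it the assurance that adapting does no harm. We ask how close to optimal the student can get, and what it costs to keep that assurance. Table 1 gives the answer.

| Rank of the teacher | Harm allowed | Never worse than the teacher |
|---|---|---|
| $2$ | $\Theta(K)$ | $\Theta(K)$ |
| $3$ | $\Theta(\sqrt K)$ | $\Theta(\sqrt K\log^{3/4}K)$ |
| fixed $r\ge4$ | $\Theta(K^{1/(r-1)})$ | $\Theta(K^{2/(r+1)})$ |
| $O(\varepsilon^{-2}\log K)$ | $\le1+\varepsilon$ | $\le1+\varepsilon$ |
| $K$ (SFB [1]) | $1$ | $1$ |

*Table 1: Worst-case ratio of label-free error to Bayes error, for the best teacher of each rank.*

**Structure and contributions.** After related work (§2) and the setup (§3), we state the trade-off (§4) and give an algorithm that attains it (§5). Full proofs are in the appendices.

- **Theoretical:** We prove a lower bound for every low-rank teacher and every tolerance for harm. It is sharp up to constants depending only on the rank (Thm. 4.1).
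- **Algorithmic:** We match it by decoding each value of $X_U$ and then making the smallest change that ensures safety (Thm. 5.1). In particular, a suitable one-bit teacher yields a perfect $K$-class classifier whenever one exists.

## 2 Related Work

**Adaptation without labels.** Learning from conditionally independent views goes back to co-training [5]. Since SFB, Li et al. [2] have extended its correction to label shift. Goddard and Xiang [3] allow the label's mechanism to change, assuming an invertible $K\times K$ matrix of class-conditional means. For a similar model with proxy variables, McCartan et al. [4] characterize identification by a full-rank condition. These results concern settings where the target is identified. Ours concern the accuracy that remains achievable when it is not.

**Label embeddings.** A teacher of rank $r$ embeds the classes in $r-1$ dimensions. Exactly consistent convex surrogates for classification need $K-1$ dimensions [6]. Fewer suffice under sparsity, low noise or approximation [7, 8, 9]. Our bound without safety is a packing argument in this tradition, and Prop. 4.2 uses the incoherent embeddings of [8]. The new phenomenon is the cost of safety. It depends on the known class frequencies, which link the decisions at different values of $X_U$.

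**Safe use of unlabeled data.** Optimizing against all labelings consistent with the available information is an established idea [10, 11, 12], and our algorithm follows it. We know of no earlier sharp bound on what this caution costs relative to the Bayes error in the present setting.

**Convexity.** Convex functions describe which marginals admit a martingale coupling [13], a fact also used in data combination [14]. Our Lemma A.3 adapts the convex-approximation argument of Dudley [15] and Bronshtein and Ivanov [16]. The exponent $3/4$ also occurs in Leighton and Shor's planar matching theorem [17]. Our use of thin triangles at many scales is similar in spirit, but we use no result from that work.

## 3 Problem Setup: Adapting with a Low-Rank Teacher

**Setup.** Let $Y\in[K]$. Let $X_S$ and $X_U$ take finitely many values, with no bound on how many. By complementarity, the test distribution is
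$$\Pr[X_S=s,X_U=u,Y=y]=P(u,y)\,\theta_y(s).$$
We call the distribution $P$ the *domain*. It is arbitrary, as are its class frequencies $\pi_y=\sum_uP(u,y)$.

**Definition 3.1 (Teacher).** The *teacher* is the family of probability vectors $\theta_1,\dots,\theta_K$. Its *rank* $r$ is the dimension of their span. We write $d=r-1$ for the dimension of their affine hull.

If all $\pi_y>0$, then $r$ is the rank of SFB's confusion matrix $\mathbb E[f_Sf_S^\top]\operatorname{diag}(\pi)^{-1}$, where $f_S=\Pr[Y=\cdot\mid X_S]$.

**Adapting without labels.** A *learner* receives the teacher and the exact laws of $(X_S,Y)$ and $(X_S,X_U)$. These are what a calibrated stable predictor and unlimited unlabeled data provide. It returns a possibly randomized classifier $h(X_S,X_U)$, whose error is $\operatorname{err}_P(h)$. Let $\operatorname{OPT}(P)$ be the Bayes error given both features. Let $\operatorname{err}_S(P)$ be the Bayes error given $X_S$ alone.

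**Definition 3.2 (Competitive learner).** For $R\ge1$, a learner is *$R$-competitive* if $\operatorname{err}_P(h)\le R\cdot\operatorname{OPT}(P)$ in every domain.

**Definition 3.3 (Safe learner).** For $\delta\in[0,1]$, a learner is *$\delta$-safe* if $\operatorname{err}_P(h)\le\operatorname{err}_S(P)+\delta$ in every domain.

Let $R^*(K,r,\delta)$ be the infimum of those $R$ for which some teacher of rank $r$ admits a $\delta$-safe, $R$-competitive learner. SFB gives $R^*(K,K,0)=1$.

**Notation.** The positive constants $c,C$ depend only on $r$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm. Affine coordinates on the hull of the $\theta_y$ turn them into points $z_y\in\mathbb R^d$. For convex $\Phi$ and a distribution $p$ on these points, the *Jensen gap* is
$$\mathcal J_\Phi(p)=\sum_yp_y\Phi(z_y)-\Phi\Big(\sum_yp_yz_y\Big).$$
For $\alpha\in\mathbb R^K_{\ge0}$ and a rule $h$ based on $X_S$, put
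$$\ell(\alpha,h)=\sum_y\alpha_y\Pr[h(X_S)\ne y\mid Y=y],\qquad \ell^*(\alpha)=\min_h\ell(\alpha,h).$$
Thus $\operatorname{OPT}(P)=\sum_u\ell^*(P(u,\cdot))$.

## 4 Theory: What Does Safety Cost?

### 4.1 The optimal trade-off at fixed rank

For $W\ge1$, define
$$\Psi_d(W)=\begin{cases}1,&d=1,\\ \log^{3/4}(2W),&d=2,\\ W^{1/2-1/d},&d\ge3.\end{cases}$$

**Theorem 4.1 (Price of safety).** *Let $2\le r<K$, $d=r-1$ and $\delta\in[0,1]$. Put $W=\min\{1/\delta,\,K^{2/(d+2)}\}$, with $1/0=\infty$. Then*
$$c\,K^{1/d}\,\Psi_d(W)\ \le\ R^*(K,r,\delta)\ \le\ C\,K^{1/d}\,\Psi_d(W).$$
*The upper bound is attained by a stable feature with $r$ values. The lower bound holds even if safety is measured against the best constant classifier.*

Taking $\delta=1$ and $\delta=0$ gives the first three rows of Table 1.

For intuition, place the classes on a grid in the unit cube. The learner observes the mean position $m(u)=\mathbb E[z_Y\mid X_U=u]$. A contamination of order $K^{-1/d}$ can move this mean to a neighboring class, which explains the factor $K^{1/d}$.

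Safety adds a second obstacle. A value $u$ that looks like one pure class might be a blend of $M$ nearby classes and a slightly larger share of the teacher's predicted class. Overruling the teacher is then harmful. The blend has variance about $(M/K)^{2/d}+1/M$, and a Bayes error of that order is enough to hide it from the learner. This quantity is smallest at $M\approx K^{2/(d+2)}$.

*Proof sketch of Theorem 4.1.* Both bounds rest on the fact that the average Jensen gap
$$\mathbb E\,\mathcal J_\Phi\big(P(\cdot\mid X_U)\big)=\sum_y\pi_y\Phi(z_y)-\mathbb E\,\Phi(m(X_U))\tag{4.1}$$
is observable without labels, although the individual gaps are not.

**Lower bound (App. A).** By duality, any safe and competitive learner yields a Lipschitz convex function with a large gap on each harmful blend. But a convex function is nearly affine on some subset of any large point set, which forces a large Lipschitz constant. For $d\ge3$, a single scale gives the sharp bound. For $d=2$, each of $T\asymp\log W$ scales contributes $T^{-1/4}\sqrt K$, through sectors of angle $T^{-1/2}$.

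**Upper bound (App. B).** We construct a radial convex function whose gap bounds how often the learner must depart from the nearest class. Equation (4.1) then bounds the total cost by a multiple of $\operatorname{OPT}$.

### 4.2 Near-optimal adaptation at logarithmic rank

If the rank may grow slowly with $K$, safety and near-optimality become compatible (proof in App. C).

**Proposition 4.2.** *For every $K\ge2$ and $\varepsilon\in(0,1)$, some teacher with $O(\varepsilon^{-2}\log K)$ output values admits a $0$-safe, $(1+\varepsilon)$-competitive learner. The implied constant is absolute.*

## 5 Algorithm: Decode, Then Project

The domains compatible with the learner's input form the polytope
$$\mathcal Q=\Big\{Q\ge0:\ \sum_uQ(u,y)=\pi_y,\quad \sum_yQ(u,y)\theta_y(s)=\Pr[X_S=s,X_U=u]\Big\}.$$
They share the same stable Bayes rule $h_S$ and the same error $\operatorname{err}_S$.

> **Algorithm 1.**
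> 1. Compute $m(u)$, the coordinates of the vector $\Pr[X_S=\cdot\mid X_U=u]$.
> 2. Let $g(u)$ be a class whose point $z_y$ is nearest to $m(u)$.
> 3. Return a randomized $h$ minimizing $\Pr[h(X_S,X_U)\ne g(X_U)]$, subject to $\max_{Q\in\mathcal Q}\operatorname{err}_Q(h)\le\operatorname{err}_S+\delta$.

Step 3 is feasible because $h_S$ satisfies the constraint. Dualizing the inner maximum makes it a linear program of polynomial size. The algorithm is $\delta$-safe by construction.

**Theorem 5.1 (Guarantee for separated teachers).** *Consider a teacher of rank $d+1$ with $\theta_y(s)\le3\theta_{y'}(s)$ for all $y,y',s$. Suppose that $1\le|z_y-z_{y'}|\le q$ for all $y\ne y'$. Then Algorithm 1 is $Cq\,\Psi_d(W_q)$-competitive, where $W_q=\min\{1/\delta,\,q^{2d/(d+2)}\}$.*

**An optimal teacher.** Let $k=\lceil K^{1/d}\rceil$. Choose $K$ distinct points $z_y\in\{0,\dots,k-1\}^d$, including the origin and the unit vectors. Set
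$$\theta_y(s)=\frac1r\Big(1+\frac{z_{y,s}}{2dk}\Big)\quad(s\le d),\qquad \theta_y(r)=1-\sum_{s\le d}\theta_y(s).$$
This teacher has rank $r$, and its entries lie in $[\frac1{2r},\frac3{2r}]$. Theorem 5.1 with $q=\sqrt d\,k$ gives the upper bound of Theorem 4.1.

## 6 Conclusion & Future Work

A teacher far below full rank can support label-free adaptation with error proportional to the Bayes error. Requiring that the student do no harm costs a constant factor at rank two, a logarithmic factor at rank three, and a polynomial factor at each higher fixed rank.

**Finite samples.** Our lower bounds grant the learner the exact distributions, and our upper bounds assume them. We have not studied the sample complexity or empirical performance of Algorithm 1.

**Balanced classes and growing rank.** The lower bounds choose the class frequencies adversarially, so safety may be cheaper for balanced classes. The sharp dependence on $r$ between Theorem 4.1 and Proposition 4.2 also remains open.

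# Appendices

## A Proof of the Lower Bound in Theorem 4.1

Fix a teacher of rank $r$ and a $\delta$-safe, $R$-competitive learner. We show that $R\ge cK^{1/d}\Psi_d(W)$.

### A.1 Indistinguishable domains

Choose $r$ of the $\theta_y$ that span a simplex of maximum volume. Use the affine coordinates that send them to the origin and the unit vectors of $\mathbb R^d$. By maximality, every $z_y$ lies in $[-1,1]^d$. Expanding $\theta_y-\theta_{y'}$ along the $d$ edges at the origin gives a function $b\ge0$ with
$$|\theta_y(s)-\theta_{y'}(s)|\le|z_y-z_{y'}|\,b(s),\qquad\sum_sb(s)\le2d.\tag{A.1}$$
Write $e_y$ for the point mass at class $y$. For $j\ne k$ and every rule $h$,
$$\ell(e_j,h)+\ell(e_k,h)\ge\sum_s\min\{\theta_j(s),\theta_k(s)\}\ge1-2d|z_j-z_k|.\tag{A.2}$$

Put $Z\alpha=\sum_y\alpha_yz_y$. Call nonnegative vectors $\alpha,\beta$ *matched* if they have equal mass and $Z\alpha=Z\beta$. This is equivalent to $\sum_y\alpha_y\theta_y=\sum_y\beta_y\theta_y$. We use two constructions.

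- **Repair.** Two vectors of equal mass can be matched by adding mass at most $\sqrt d\,|Z\alpha-Z\beta|$ to each. Let $x=Z\beta-Z\alpha$, and let $\mu$ give weights $-\sum_kx_k,x_1,\dots,x_d$ to the simplex's vertices. Then $(\alpha+\mu^+,\beta+\mu^-)$ is matched.
- **Twins.** Take finitely many matched pairs $(\alpha_u,\beta_u)$ with $\sum_u\alpha_u=\sum_u\beta_u$. After normalization, $P(u,\cdot)=\alpha_u$ and $P'(u,\cdot)=\beta_u$ are domains that give the learner the same input.

Some classes may have probability zero in these domains. To avoid this, add to both a value of $X_U$ carrying equal mass on every class, and let that mass tend to zero in the inequalities below.

**Lemma A.1 (Separation).** *For $j\ne k$, we have $|z_j-z_k|\ge c/R$. Consequently $R\ge cK^{1/d}$.*

*Proof.* Let $t=|z_j-z_k|$, and repair $(e_j,e_k)$ to a matched pair $(\alpha,\beta)$. Form twins from $(\alpha,\beta)$ and $(\beta,\alpha)$. Before normalization, each has Bayes error at most $2\sqrt d\,t$. By (A.2), the learner's two errors sum to at least $2(1-2dt)$. Hence $1-2dt\le2\sqrt d\,Rt$, which proves the first claim. The second follows by packing $K$ points in $[-1,1]^d$. ∎

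This proves the lower bound when $d=1$ or when $W$ is bounded by a constant. From now on we assume that $W$ is sufficiently large in terms of $r$.

### A.2 Safety yields a convex function

For a class $i$ and a set $A\subseteq[K]\setminus\{i\}$, define the blend
$$\beta_A=\frac{2e_i+\sum_{y\in A}e_y}{|A|+2}.$$

**Lemma A.2.** *There is an $\eta>0$, depending only on $r$, with the following property. Fix a class $i$ and $\Lambda\ge2$ with $\Lambda\delta\le\eta$. Call $A$ admissible if $2\le|A|\le\Lambda$ and $|z_y-z_i|\le\eta|A|/\Lambda$ for all $y\in A$. Then some convex, $C(R+\Lambda)$-Lipschitz function $\Phi:\mathbb R^d\to\mathbb R$ satisfies $\mathcal J_\Phi(\beta_A)\ge1/4$ for every admissible $A$.*

*Proof.* The constants in this proof do not depend on $\eta$. Let $h_i$ be the constant rule $i$, and define
$$v(\alpha,\beta)=\min_h\big\{\ell(\alpha,h)+2\Lambda[\ell(\beta,h)-\ell(\beta,h_i)]\big\}-R\,\ell^*(\alpha).$$
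This function is positively homogeneous and $C(R+\Lambda)$-Lipschitz in the $\ell_1$ norm.

For twins $P,P'$, insert the learner's output at each $u$ into this minimum. Competitiveness in $P$ and safety in $P'$ give
$$\sum_uv(\alpha_u,\beta_u)\le2\Lambda\delta\sum_u\|\alpha_u\|_1.\tag{A.3}$$
This uses only that the learner's error in $P'$ exceeds that of $h_i$ by at most $\delta$.

**Step 1: Duality.** Now take finitely many arbitrary pairs of probability vectors $(\alpha_u,\beta_u)$, with weights $\lambda_u\ge0$ summing to one. Repair each weighted pair. Let $\tau$ be the sum of the repaired second vectors minus the sum of the repaired first vectors. The pair $(\tau^+,\tau^-)$ is matched, and appending it produces twins of total mass at most $C$. Also,
$$\|\tau\|_1\le\Big\|\sum_u\lambda_u(\beta_u-\alpha_u)\Big\|_1+C\sum_u\lambda_u|Z\alpha_u-Z\beta_u|.$$
By (A.3) and the Lipschitz bound on $v$, with $L=C(R+\Lambda)$,
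$$\sum_u\lambda_u\big[v(\alpha_u,\beta_u)-L|Z\alpha_u-Z\beta_u|\big]\le C\eta+\max_{w\in[-L,L]^K}\ w\cdot\sum_u\lambda_u(\beta_u-\alpha_u).$$
For each finite family, the minimax theorem gives one $w$ that works for all weights. By compactness of $[-L,L]^K$, one $w$ works for all families. Thus, for all probability vectors $\alpha,\beta$,
$$v(\alpha,\beta)\le C\eta+L|Z\alpha-Z\beta|+w\cdot(\beta-\alpha).\tag{A.4}$$

**Step 2: Blends penalize departures from $i$.** Let $\beta=\beta_A$ with $A$ admissible. By (A.1) and $|A|+2\le2\Lambda$, every $y\ne i$ satisfies
$$\beta_i\theta_i(s)-\beta_y\theta_y(s)\ge\frac{\theta_i(s)}{2\Lambda}-\frac{\eta\,b(s)}{\Lambda}.$$
Take $y=h(s)$ and sum over the $s$ with $h(s)\ne i$. This gives
$$2\Lambda[\ell(\beta,h)-\ell(\beta,h_i)]\ge\ell(e_i,h)-4d\eta.$$
By linearity, the same holds on the convex hull $\mathcal B$ of the admissible blends, which we may assume is nonempty. Using (A.2) and $\ell^*(e_j)=0$, we obtain
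$$v(e_j,\beta)\ge\mathbf 1\{j\ne i\}-6d\eta\qquad\text{for }\beta\in\mathcal B,\ |z_j-z_i|\le\eta.\tag{A.5}$$

**Step 3: The function.** Define
$$\Phi(x)=\min_{\beta\in\mathcal B}\{w\cdot\beta+L|x-Z\beta|\}.$$
It is convex and $L$-Lipschitz, and $\Phi(Z\beta_A)\le w\cdot\beta_A$. By (A.4) and (A.5), $\Phi(z_j)\ge w_j+\mathbf 1\{j\ne i\}-C\eta$ on the support of each admissible $\beta_A$. Therefore
$$\mathcal J_\Phi(\beta_A)\ge\frac{|A|}{|A|+2}-C\eta\ge\frac14$$
for small enough $\eta$. ∎

The next lemma finds a blend with a small gap.

**Lemma A.3 (Flat subsets).** *Let $f:\mathbb R^d\to\mathbb R$ be convex, and let $x_0,\dots,x_n$ lie in a cube of side $\sigma$. For each $j\ge1$, suppose that $f$ has a subgradient $\xi_j$ at $x_j$ with $|\xi_j|\le L$, and that $f(x_0)\le f(x_j)+L\sigma$. For every integer $1\le M\le n$, there is a set $A\subseteq\{1,\dots,n\}$ of size $M$ whose blend with $x_0$ satisfies*
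$$\mathcal J_f(\beta_A)\le CL\sigma\big[(M/n)^{2/d}+1/M\big].$$

*Proof.* Rescale so that $L=\sigma=1$; the case $L=0$ follows by a limit. The vectors $x_j+\xi_j$ lie in a cube of side 3. Divide it into $\lfloor(n/M)^{1/d}\rfloor^d$ equal cubes. One of them contains at least $M$ of these vectors, and we let $A$ index $M$ of them.

Fix $k\in A$, and put $G(x)=f(x)-f(x_k)-\xi_k\cdot(x-x_k)\ge0$. For $j\in A$,
$$G(x_j)\le(\xi_j-\xi_k)\cdot(x_j-x_k)\le\tfrac14|(x_j+\xi_j)-(x_k+\xi_k)|^2\le C(M/n)^{2/d}.$$
Also $G(x_0)\le C$. Finally, $\mathcal J_f(\beta_A)=\mathcal J_G(\beta_A)$ is at most the $\beta_A$-average of $G$. ∎

### A.3 The case $d\ge3$

Let $M=\lfloor c_1W\rfloor$ for a small constant $c_1$, and let $n=\lceil M^{(d+2)/2}\rceil$. Since $W^{(d+2)/2}\le K$, we can make $n/K$ as small as we wish through $c_1$. By pigeonhole, some cube of side $\sigma\le C(n/K)^{1/d}$ contains $n+1$ of the points. Let one of them be $z_i$.

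Apply Lemma A.2 with $\Lambda=M$. For small $c_1$, we have $\Lambda\delta\le\eta$ and $\sqrt d\,\sigma\le\eta$. So every $M$-subset of the other $n$ points is admissible. Since $(M/n)^{2/d}\le1/M$, Lemma A.3 gives
$$\tfrac14\le C(R+M)\sigma/M.$$
For small $c_1$, the term $C\sigma$ is at most $1/8$. Hence
$$R\ge cM/\sigma\ge cK^{1/d}M^{1/2-1/d}\ge cK^{1/d}\Psi_d(W).\qquad∎$$

### A.4 The case $d=2$

**Step 1: A square with no much denser subsquare.** Let $\sigma_0=\sqrt{W/K}$. Since $W\le\sqrt K$, we have $\sigma_0\le W^{-1/2}$. Tile the plane with half-open squares of side $\sigma_0$, and subdivide them dyadically. Squares of side $\sigma_02^{-k}$ have *level* $k$. The *density* of a square is its number of points $z_y$ divided by its area. Some square of level 0 has density at least $cK$.

Let $T_0=\lfloor\frac18\log_2W\rfloor$. Among squares of level $k<T_0$, choose $\Omega$ to maximize the product of its density and $(T_0-k)^{3/2}$. Write $\nu$ for its density and $\sigma$ for its side, and put $T=T_0-k$. Then
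$$\nu\ge cK,\qquad\sqrt\nu\,T^{3/4}\ge c\sqrt K\log^{3/4}W.\tag{A.6}$$

The square $\Omega$ holds $\nu\sigma^2\ge cW^{3/4}$ points, so two of them are within $C/\sqrt\nu$. Lemma A.1 gives $R\ge c\sqrt\nu$. This completes the proof if $T$ is bounded by a constant or if $\nu\ge K\sqrt W$. We therefore assume that $T$ is large and $\nu<K\sqrt W$. From now on we count only points in $\Omega$.

By maximality, dyadic subsquares of side at least $\sigma2^{-T/2}$ have density at most $3\nu$. Covering by such squares gives the following bound.

(∗) A rectangle of any orientation, with both sides at least $\sigma2^{-T/2}$, holds at most $C\nu$ points per unit area.

**Step 2: Many populated sectors.** Starting from $\Omega$, repeatedly pass to a most populated dyadic child. Some point $z_i$ belongs to all the resulting squares, and each has density at least $\nu$. Translate $z_i$ to the origin. For every $D\le\sigma$, the disk of radius $D/4$ contains one of these squares with side at least $D/16$. It therefore holds at least $\nu D^2/256$ points.

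Put
$$\gamma=T^{-1/2},\qquad N=\lfloor T/8\rfloor,\qquad D_j=\sigma\big(\tfrac12\cos\gamma\big)^j\quad(0\le j\le N).$$
Each $D=D_j$ satisfies $D\ge\sigma2^{-T/4}\ge\sigma_0W^{-1/8}$. By (∗), for a small constant $c_2$ and large $T$, the annulus $c_2D\le|x|\le D/4$ holds at least $\nu D^2/512$ points.

Let $n(D,\phi)$ count the points of this annulus whose angle is within $\gamma/2$ of $\phi$. Its average over $\phi$ is at least $c\gamma\nu D^2$. These points lie in a $D\times\gamma D$ rectangle, so (∗) bounds its maximum by $C\gamma\nu D^2$. Hence a constant fraction of directions are *heavy*, meaning that $n(D,\phi)\ge c\gamma\nu D^2$.

**Step 3: Each heavy sector forces curvature.** Apply Lemma A.2 at class $i$ with $\Lambda=2\sqrt{\gamma\nu}\,\sigma$. For large $W$, we have $2\le\Lambda\le2W^{3/4}$, so $\Lambda\delta\le\eta$. Also $\Lambda\le2\sqrt\nu\le CR$, so $\Phi$ is $CR$-Lipschitz. Subtract a constant to make $\Phi(0)=0$.

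Let $\omega_\phi$ be the unit vector at angle $\phi$. Consider the triangle with vertices $0$ and $D\omega_{\phi\pm\gamma}$. Let $f$ be $\Phi$ minus its affine interpolant at these vertices. At the point with barycentric coordinates $(\frac12,\frac14,\frac14)$, the value of $-f$ is
$$H(D,\phi)=\tfrac14\Phi(D\omega_{\phi-\gamma})+\tfrac14\Phi(D\omega_{\phi+\gamma})-\Phi\big(\tfrac12D\cos\gamma\;\omega_\phi\big)\ge0.$$
For any $x$ in the triangle, that point equals $\frac14x+\frac34x'$ for some $x'$ in the triangle. Convexity thus gives $-4H\le f\le0$ throughout the triangle.

A point $t\omega_\psi$ counted by $n(D,\phi)$ has barycentric coordinates
$$1-\frac{t\cos(\psi-\phi)}{D\cos\gamma}\qquad\text{and}\qquad\frac tD\cdot\frac{\sin(\gamma\pm(\psi-\phi))}{\sin2\gamma}.$$
All three are at least $c$. Map the triangle affinely onto the standard triangle, which preserves Jensen gaps. The counted points are then at distance at least $c$ from its boundary, so the subgradients of $f$ there have norm at most $CH$.

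Let $\phi$ be heavy, and put $M=\lceil\sqrt{\gamma\nu}\,D\rceil$ and $n=n(D,\phi)$. The quantity $\gamma\nu D^2\ge cW^{3/4}/\sqrt{\log W}$ is large. Hence $2\le M\le\min\{n,\Lambda\}$ and $M/n\le C/M$. Every $M$-subset of the counted points is admissible, because $\eta M/\Lambda\ge\eta D/(2\sigma)\ge D$. Lemmas A.2 and A.3 give $1/4\le CH/M$. Averaging over all directions,
$$\operatorname{avg}_\phi H(D,\phi)/D\ge c\sqrt{\gamma\nu}.\tag{A.7}$$

**Step 4: Summing over scales.** Let $a_j=\operatorname{avg}_\phi\Phi(D_j\omega_\phi)/D_j$, so that $|a_j|\le CR$. The left side of (A.7) at $D_j$ equals $\frac12(a_j-a_{j+1}\cos\gamma)$. Summing over $j<N$ gives
$$cN\sqrt{\gamma\nu}\le\tfrac12\Big(a_0-a_N+(1-\cos\gamma)\sum_{j=1}^Na_j\Big)\le CR(1+N\gamma^2)\le CR.$$
Thus $R\ge c\sqrt\nu\,T^{3/4}$, and (A.6) completes the proof. ∎

## B Proof of Theorem 5.1

We first construct the convex function. For $t\ge0$, let
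$$\kappa(t)=\begin{cases}(3+t)^{-4/(d+2)},&d\ne2,\\(3+t)^{-1}\log^{-1/4}(3+t),&d=2.\end{cases}$$
Given $D\ge1$, define $F$ by $F(0)=F'(0)=0$ and $F''=\kappa\,\mathbf 1_{[0,2D+3]}$. Then $\Phi(x)=F(|x|)$ is convex and continuously differentiable, with Lipschitz constant $F'(2D+3)$.

**Lemma B.1.** *Let $p$ be a distribution on a finite subset of $\mathbb R^d$ that contains the origin and has pairwise distances at least 1. Let $m$ be its mean, and put $t=|m|$.*

1. *If $1/2\le t\le D$, then $\mathcal J_\Phi(p)\ge c\,p(0)/\max p$.*
2. *If $t>D$, then $\mathcal J_\Phi(p)\ge p(0)D^2\kappa(D)/2$.*

*Proof.* The gap is the $p$-average of $G(x)=\Phi(x)-\Phi(m)-\nabla\Phi(m)\cdot(x-m)\ge0$. It is therefore at least $p(0)G(0)$, where
$$G(0)=tF'(t)-F(t)=\int_0^tsF''(s)\,ds.$$
Since $\kappa$ decreases, part 2 follows. In part 1, the same identity gives $G(0)\ge t^2\kappa(t)/2$.

For part 1, let $\mathcal S$ be the set of support points with $G<1/8$. We claim that
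$$|\mathcal S|\le Ct^2\kappa(t).\tag{B.1}$$

Put $a=\kappa(t)^{-1/2}\in[1,3+t]$. On the ball $|x-m|\le a$, we have $|x|\le2t+3$. The Hessian of $\Phi$ there has radial eigenvalue $\kappa(|x|)$ and tangential eigenvalues $F'(|x|)/|x|\ge\kappa(|x|)$. All are at least $\kappa(t)/4$. So $G\ge1/8$ on the boundary of this ball and, by convexity, outside it. By packing, $|\mathcal S|\le Ca^d$. For $d\ne2$, we have $a^d=(3+t)^2\kappa(t)$, which proves (B.1).

For $d=2$, write $x=(x_\parallel,x_\perp)$ in coordinates along and across $m$. Convexity of $F$ gives, for $x\neq0$,
$$G(x)\ge F'(t)(|x|-x_\parallel)\ge\frac{F'(t)\,x_\perp^2}{2|x|}.$$
Thus $\mathcal S$ lies in a rectangle with sides $2a$ and $C\sqrt{t/F'(t)}$, both bounded below by a constant. Since $F'(t)\ge c\log^{3/4}(3+t)$, packing gives
$$|\mathcal S|\le Ct\log^{1/8-3/8}(3+t)\le Ct^2\kappa(t).$$
This proves (B.1) in every dimension.

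If $p(\mathcal S)\le1/2$, the gap is at least $1/16$, which suffices. Otherwise, $\max p\ge1/(2|\mathcal S|)\ge c/G(0)$, so $p(0)G(0)\ge c\,p(0)/\max p$. ∎

*Proof of Theorem 5.1.* Take $D=W_q^{(d+2)/(2d)}$ if $d\ne2$, and $D=W_q^2$ if $d=2$. Integrating $\kappa$ shows that $\Phi$ is $C\Psi_d(W_q)$-Lipschitz. Also $D^2\kappa(D)\ge cW_q$, and $D\ge q$ unless $W_q=1/\delta$. Put $\Phi_i(x)=\Phi(x-z_i)$, and let $P$ be the true domain.

**Step 1: The decoder is accurate.** For every distribution $p$ on the classes,
$$\ell^*(p)\ge(1-\max p)\sum_s\min_y\theta_y(s)\ge(1-\max p)/3.\tag{B.2}$$
Under $p$, the expected distance from $z_Y$ to its mean is at most twice the expected distance to a mode. It is therefore at most $2q(1-\max p)$. Hence
$$\mathbb E_P|z_Y-m(X_U)|\le6q\operatorname{OPT}(P).\tag{B.3}$$
If $g(u)\ne y$, then $|z_y-m(u)|\ge1/2$. So $\operatorname{err}_P(g)\le12q\operatorname{OPT}(P)$.

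**Step 2: Safety in one compatible domain.** Fix $Q\in\mathcal Q$. At $(s,u)$, write $p=Q(\cdot\mid u)$ and $i=h_S(s)$. Define a classifier $h_Q$ as follows.

- If $g(u)=i$ or $p_i\le\delta/3$, output $g(u)$.
- Otherwise, output a Bayes label for $Q$ with probability $\lambda=Q(i\mid s,u)/\max_yQ(y\mid s,u)$. Output $g(u)$ with the remaining probability.

In the first case, the conditional accuracy under $Q$ falls below that of $h_S$ by at most $\delta$, because $Q(i\mid s,u)\le3p_i$. In the second case, it is at least that of $h_S$. Thus $\operatorname{err}_Q(h_Q)\le\operatorname{err}_S+\delta$.

We claim that $\lambda\le C\mathcal J_{\Phi_i}(p)$ in the second case. Here $1/2\le|m(u)-z_i|\le q$, and $\lambda\le3p_i/\max p$. If the distance is at most $D$, part 1 of Lemma B.1 proves the claim. Otherwise $D<q$, so $W_q=1/\delta$. Part 2 then gives $\mathcal J_{\Phi_i}(p)\ge cp_i/\delta\ge c$, which also proves the claim.

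Now $\Pr[X_S=s\mid X_U=u]\le\max_y\theta_y(s)$ and $\sum_s\max_y\theta_y(s)\le3$. Therefore
$$\Pr[h_Q\ne g]\le C\max_i\mathbb E\,\mathcal J_{\Phi_i}\big(Q(\cdot\mid X_U)\big).$$
By (4.1), each expectation is unchanged when $Q$ is replaced by $P$. The Lipschitz bound and (B.3) give
$$\Pr[h_Q\ne g]\le\Delta:=Cq\,\Psi_d(W_q)\operatorname{OPT}(P).$$

**Step 3: Safety in all compatible domains.** The randomized classifiers with $\Pr[h\ne g]\le\Delta$ form a compact convex set $\mathcal H$, which does not depend on $Q$. Since $\operatorname{err}_Q(h)$ is affine in each argument, the minimax theorem and Step 2 give
$$\min_{h\in\mathcal H}\max_{Q\in\mathcal Q}\operatorname{err}_Q(h)=\max_{Q\in\mathcal Q}\min_{h\in\mathcal H}\operatorname{err}_Q(h)\le\operatorname{err}_S+\delta.$$
So the output of Algorithm 1 differs from $g$ with probability at most $\Delta$. Its error is at most $12q\operatorname{OPT}(P)+\Delta$. ∎

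## C Proof of Proposition 4.2

Let $\mu=\varepsilon/18$. By Hoeffding's inequality and a union bound, for some $k=O(\mu^{-2}\log K)$ there are $w_1,\dots,w_K\in\{\pm1\}^k$ with $|w_y\cdot w_{y'}|\le\mu k$ whenever $y\ne y'$. Define a teacher on $[k]\times\{\pm1\}$ by
$$\theta_y(j,b)=\frac{1+b\,w_{y,j}/2}{2k}.$$
Its likelihood ratios are at most 3, so (B.2) applies.

Suppose that two class distributions $p,p'$ induce the same law of $X_S$, and put $x=p-p'$. Then $\sum_yx_yw_y=0$. Taking inner products with each $w_y$ gives $\|x\|_\infty\le\mu\|x\|_1$. Also,
$$\|x\|_1=2\sum_yx_y^+\le2\|x\|_\infty+2(1-\max p).$$
Combining these bounds with (B.2) gives $\|x\|_\infty\le4\mu(1-\max p)\le12\mu\,\ell^*(p)$. Since $\ell^*(p)=1-\sum_s\max_yp_y\theta_y(s)$,
$$|\ell^*(p')-\ell^*(p)|\le\tfrac32\|x\|_\infty\le\varepsilon\,\ell^*(p).$$

Applying this at each value of $X_U$ shows that $\operatorname{OPT}(Q)\le(1+\varepsilon)\operatorname{OPT}(P)$ for every $Q\in\mathcal Q$. Let the learner minimize $\max_{Q\in\mathcal Q}\operatorname{err}_Q(h)$. By the minimax theorem, its error is at most
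$$\max_{Q\in\mathcal Q}\operatorname{OPT}(Q)\le\min\{\operatorname{err}_S(P),\,(1+\varepsilon)\operatorname{OPT}(P)\}.\qquad∎$$
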